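# Recovering the Latent Clock from Change-points: Exceptional Thresholds and Logarithmic Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold autoregressive state space (TASS) model forecasts change-points with a latent clock, a gamma random walk modulo one that triggers a change when it passes a threshold. The data reveal at best the interval in which the clock lies. This paper asks whether they determine the increment law once the gamma assumption is dropped. The answer depends on the arithmetic of the thresholds. With two regimes, every threshold outside a countable set determines every increment density, modulo one and up to reflection. The exceptional set contains all rationals and a dense set of irrationals, but no algebraic irrational. For arbitrary thresholds and any number of regimes, the whole model is identified if infinitely many pairs of consecutive Fourier coefficients of the increment law are non-zero. Recovery is nevertheless very slow. For bounded increments and exactly observed change-points, the minimax error lies between the second and first powers of $\log\log n/\log n$. Moreover, every gamma law has alternatives at polylogarithmic distance that no diagnostic check can detect.

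**Keywords:** Change-point prediction, Identifiability, Minimax rate, Random walk on the circle, Threshold model.

## 1 Introduction

Structural changes recur in energy demand, climate and economic series, and it is useful to know when the next one will come. Choi et al. (2024) proposed the TASS model for this purpose. A latent random walk, which we call the *clock*, travels around a circle divided into arcs, and the current arc selects the autoregression followed by the data. Their predictor, prediction intervals and residual diagnostics all assume that the increments of the clock have a gamma law.

These increments are never observed. Even a complete record of past change-points only shows which arc the clock occupied at each time. It is therefore natural to ask whether two different increment laws can produce the same data, and how accurately the law can be learned when they cannot.

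Existing identification results fall into two groups. The first concerns nonparametric hidden Markov models (Gassiat et al., 2016, 2020; Alexandrovich et al., 2016), in which different states emit different distributions. In the TASS model a whole arc shares one emission law. The second concerns partially observed random walks, where the aim is to recover either the pattern seen along the walk (Matzinger and Lember, 2006; Finucane et al., 2014; Dahlhaus et al., 2017) or the step law (Kwaśnicki, 2020; Larsen, 2024). We know of no result in either group that says which thresholds reveal an arbitrary increment density.

We show that all but countably many thresholds do so, and that the exceptions are dense. For example, a two-regime model with threshold $\sqrt2-1$ is identifiable for every increment density, whereas one with threshold $\pi^{-1}\arctan\sqrt5$ is not. We also give a weak condition on the increments that restores identifiability at all thresholds. We then bound the minimax error from both sides and find that it is logarithmic in the sample size.

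The main obstacle is that the Fourier coefficients of the increment law may vanish, or coincide in groups of unbounded size. The data reveal the non-zero values but not the frequencies to which they belong. We locate the frequencies by recovering, from high-frequency behaviour, the boundary values of functions at a threshold.

Section 2 sets up the model and relates it to earlier work. Section 3 treats identification and exceptional thresholds. Section 4 treats estimation and diagnostic checks. All proofs are in the Appendix.

## 2 The Nonparametric TASS Model

### 2.1 Model specification

Let $m\ge2$ and $0=r_0<\dots<r_m=1$. The arcs $I_i=[r_{i-1},r_i)$ partition the circle $\mathbb T=\mathbb R/\mathbb Z$. Write $\ell_i$ for their lengths and $\ell=\min_i\ell_i$. The model is

$$
X_t=a_{S_t}+\phi_{S_t}(X_{t-1}-a_{S_t})+\sigma_{S_t}e_t,\qquad Y_t=Y_{t-1}+\epsilon_t \pmod 1,
$$

where $S_t=i$ if $Y_t\in I_i$. The sequences $\{e_t\}$ and $\{\epsilon_t\}$ are i.i.d. and independent of each other, $e_t\sim N(0,1)$, and $\epsilon_t$ has an arbitrary density. The triples $(a_i,\phi_i,\sigma_i)$ are distinct, with $|\phi_i|<1$ and $\sigma_i>0$. We take the stationary solution, so $Y_t$ is uniform.

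Let $\mu$ and $\mu^-$ be the laws of $\epsilon_t$ and $-\epsilon_t$ modulo one, and put

$$
\hat\mu(k)=E e^{2\pi \mathrm ik\epsilon_t},\qquad \Lambda=\{k\in\mathbb Z:\hat\mu(k)\ne0\}.
$$

The parameter $\theta$ consists of $m$, the triples, the arcs and $\mu$. The law of $\{X_t\}$ is unchanged if we relabel the regimes, rotate the circle, or reflect it while replacing $\mu$ by $\mu^-$. Parameters related by these operations are called *equivalent*.

### 2.2 Comparisons with existing identification results

Matzinger and Lember (2006) reconstruct an unknown colouring of a finite cycle when the step law is known and has distinct Fourier coefficients. Finucane et al. (2014) show that ties among the coefficients can make this impossible. Dahlhaus et al. (2017) identify a periodic pattern observed along a hidden phase process. We share the Fourier viewpoint of these papers, but the step law here is unknown and may have arbitrary ties and zeros.

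Richeson et al. (2008) recover a deterministic irrational rotation from its visits to intervals. Kwaśnicki (2020) and Larsen (2024) study the recovery of a step law from the distribution of the walk on a half-line and from its return probabilities, respectively. In our problem the starting point is also hidden, and only the arc is seen.

### 2.3 Probabilistic properties

The autoregressive layer can be removed by a standard mixture argument. See Teicher (1963) and, for switching models, Balsells-Rodas et al. (2026).

**Lemma 1.** *The law of $\{X_t\}$ determines $m$ and, up to relabelling, the triples $(a_i,\phi_i,\sigma_i)$, the lengths $\ell_i$ and the law of $\{S_t\}$.*

The question is thus what the regime sequence $\{S_t\}$ says about the clock.

## 3 Identification of the Latent Clock

### 3.1 Sufficient conditions

The following theorem places no condition on the competing parameter $\theta'$ beyond those of Section 2.1.

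**Theorem 1.** *Suppose that $\theta$ and $\theta'$ generate the same law of $\{X_t\}$. Then $\mu'\in\{\mu,\mu^-\}$ under either of the following conditions.*

*(a) For some $i$, the number $e^{2\pi\mathrm i\ell_i}$ is transcendental.*

*(b) For some $i$ and some integer $d\ge1$ with $d\ell_i\notin\mathbb Z$, we have $\hat\mu(k)\hat\mu(k+d)\neq0$ for infinitely many $k$.*

*If in addition $m=2$, or (b) holds with $d=1$, then $\theta'$ is equivalent to $\theta$.*

Condition (a) does not involve the increments, while condition (b) with $d=1$ does not involve the thresholds.

**Corollary 1.** *For all thresholds, $\theta$ is identified up to equivalence if $\epsilon_t$ is infinitely divisible or is confined to an interval of length less than $1/2$. In particular, a gamma clock is identified among all clocks with an increment density.*

### 3.2 Exceptional thresholds

Let $m=2$. Call $r\in(0,1)$ *exceptional* if two inequivalent parameters with $r_1=r$ generate the same law of $\{X_t\}$.

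**Theorem 2.** *The exceptional set is countable and contains no algebraic irrational. It contains every rational in $(0,1)$ and a dense set of irrationals. Specifically, if $k\ge2$ and*

$$
\tan(k\pi r)=k\tan(\pi r),\tag{1}
$$

*then the two increment densities $1+\frac13(\sin2\pi x\pm\sin2\pi kx)$ on $[0,1)$ generate the same law.*

For $k=4$, equation (1) reduces to $\tan^2\pi r=5$, which gives the example in the Introduction. By Theorem 1(b), identification can fail at an irrational threshold only if $\Lambda$ is finite or its gaps tend to infinity. We do not know the exceptional set exactly.

**Remark 1.** Even the frequencies of the clock can be lost. For $r=1/2$ and distinct odd $j,k>0$, the law generated by the density $1+\frac12(\cos2\pi jx+\cos2\pi kx)$ depends only on $j^{-2}+k^{-2}$. This sum is the same for $(j,k)=(63,231)$ and $(77,99)$.

**Remark 2.** Theorem 1 fails for discrete increments. For any $r<1/5$, take the constant increment $1/5$ or $2/5$. In both cases, with probability $5r$ the first regime is visited once every five steps at a uniform phase, and otherwise it is never visited.

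## 4 Estimation and Diagnostic Checks

### 4.1 Estimation of the increment law

The TASS model is intended for clocks whose steps are small compared with the regimes. Fix the thresholds and the autoregressive parameters, together with $0<w<\ell$ and $A\ge3/w$. Let $\mathcal G$ be the class of densities $g$ supported in $[0,w]$ and bounded by $A$. Write $G$ for the distribution function of $g$, and let $\rho_n=\log\log n/\log n$.

**Theorem 3.** *There are constants $0<c<C$ such that, for all large $n$,*

$$
c\rho_n^2\le\inf_{\widehat G}\sup_{g\in\mathcal G}E\|\widehat G-G\|_\infty\le C\rho_n,
$$

*where the infimum is over all estimators based on $(S_t,X_t)_{1\le t\le n}$.*

The lower bound also applies to estimators that see only $X_{1:n}$. The upper bound uses the exact regime sequence, and the sharp power of $\rho_n$ remains open. The proofs borrow two familiar devices: moment matching (Lepski et al., 1999) and polynomial extrapolation of a characteristic function (Meister, 2007).

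**Remark 3.** Choi et al. (2024) estimate their model from consecutive triples. No fixed tuple length can recover a general clock. If $0\le\epsilon_t\le\ell/k$, then $(S_t,\dots,S_{t+k})$ stays in regime $i$ with probability $\ell_i-kE\epsilon_t$, and every other possible pattern has probability $E\epsilon_t$. When all $\phi_i=0$, the law of $(X_t,\dots,X_{t+k})$ therefore depends on the increments only through their mean.

### 4.2 Diagnostic checks

The same difficulty occurs around every gamma law.

**Theorem 4.** *Fix a TASS model whose increments have the $\mathrm{Gamma}(\alpha,\beta)$ density $g$. For large $n$ there are smooth positive densities $g_n$ on $(0,\infty)$, equal to $g$ outside $(0,1/\log n)$, with the following properties.*

*(a) The model with increment density $g_n$ is identified up to equivalence.*

*(b) The distribution functions satisfy $\|G_n-G\|_\infty\ge c(\log n)^{-1-\alpha}$.*

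*(c) The laws of $(S_t,X_t)_{1\le t\le n}$ under $g$ and $g_n$ are at total variation distance $O(1/n)$.*

Choi et al. (2024) check the gamma assumption by applying an Anderson–Darling test to reconstructed increments. If the increments were observed, a Kolmogorov distance of larger order than $n^{-1/2}$ could be detected. By Theorem 4, every test based on the actual data has power at most its size plus $O(1/n)$ against the much more distant alternatives $g_n$.

## A Appendix

**Proof of Lemma 1.** Let two parameters generate the same law, and index the union of their triples by a finite set $\mathcal A$. For $s\in\mathcal A$, let $\varphi_s(\cdot\mid x)$ be the $N(a_s+\phi_s(x-a_s),\sigma_s^2)$ density. For $x$ outside a finite set $F$, these densities are distinct and hence linearly independent (Teicher, 1963). Under either parameter, the density of $X_{1:n}$ given $X_0=x_0$ is

$$
\sum_{s\in\mathcal A^n}\Pr(S_{1:n}=s\mid X_0=x_0)\prod_{t=1}^n\varphi_{s_t}(x_t\mid x_{t-1}).
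$$

For $x_0\notin F$ the products are linearly independent. Indeed, in a vanishing combination with $n\ge2$, the coefficient of each $\varphi_{s_n}(\cdot\mid x_{n-1})$ vanishes for $x_{n-1}\notin F$. It then vanishes everywhere by continuity, and induction applies.

Since $X_0$ has a density, the weights under the two parameters agree almost surely. Integrating over $x_0$ gives the same law of $S_{1:n}$. Finally, $\ell_i=\Pr(S_t=i)>0$. $\square$

The proof of Theorem 1 needs three lemmas. We work in $L^2(\mathbb T)$ with $\omega_k(y)=e^{2\pi\mathrm iky}$, $\cos_k=\operatorname{Re}\omega_k$ and $\sin_k=\operatorname{Im}\omega_k$. The transition operator $K$ of the clock satisfies $K\omega_k=\hat\mu(k)\omega_k$. Let $P_i$ be multiplication by the indicator of $I_i$. For $\lambda\ne0$, let $\Pi_\lambda$ be the projection onto the span of $\{\omega_k:\hat\mu(k)=\lambda\}$. It has finite rank because $\hat\mu(k)\to0$. Primes refer to the second model.

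The first lemma is a Hilbert space form of the classical linear-algebraic approach to functions of Markov chains (Blackwell and Koopmans, 1957).

**Lemma A.1.** *Suppose that two models have the same law of $\{S_t\}$. Let $H$ be the smallest closed subspace that contains $1$ and is invariant under all $P_i$ and $\Pi_\lambda$. There is a unique unitary $U:H\to H'$ with $U1=1$, $UP_i=P_i'U$ and $U\Pi_\lambda=\Pi_\lambda'U$.*

*Proof.* We have

$$
\Pr(S_0=i_0,\dots,S_n=i_n)=\langle P_{i_0}KP_{i_1}\cdots KP_{i_n}1,1\rangle.\tag{A.1}
$$

Hence $\langle W1,1\rangle=\langle W'1,1\rangle$ for every word $W$ in $K$ and the $P_i$.

The set $\{0\}\cup\hat\mu(\mathbb Z)\cup\hat\mu'(\mathbb Z)$ is compact and countable, and its non-zero points are isolated. By Runge's theorem, the indicator of $\lambda\ne0$ is a uniform limit of polynomials on this set. The identity therefore extends to words in the $P_i$ and $\Pi_\lambda$. These operators are self-adjoint, so the map $W1\mapsto W'1$ preserves inner products and extends to $U$. $\square$

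Fix one regime, of length $r$, and rotate both models so that its arc is $[-r/2,r/2]$. Let $P$ be the corresponding projection, and put

$$
s_k=\sin\pi kr,\qquad c_k=\cos\pi kr,\qquad f(k)=\frac{s_k}{\pi k},\qquad f(0)=r.
$$

Then $\langle P\omega_j,\omega_k\rangle=f(j-k)$, and $P$ preserves parity.

A *block system* is a sequence of disjoint finite symmetric sets of integers $B_0=\{0\},B_1,B_2,\dots$, with union $\Lambda$. Let $E_\nu$ be the projection onto the frequencies in $B_\nu$, and let $V$ be the real linear span of $\{\cos_k:k\in\Lambda\}$. The system is *rich* if

$$
\sum_{k\in\Lambda}s_k^2=\sum_{k\in\Lambda}c_k^2=\infty.
$$

A *matching* of two systems is a linear isometry $U$ of $V$ onto $V'$ such that $U1=1$, $UE_\nu=E_\nu'U$ and $\langle PUp,Uq\rangle=\langle Pp,q\rangle$. These properties imply $UE_\nu P=E_\nu'PU$ on $V$.

For $p=\sum_kp_k\omega_k\in V$, define the boundary values

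$$
D_j(p)=(2\pi)^{-j}p^{(j)}(r/2)=\sum_kp_kk^j\tau_j(k),\qquad\tau_j(k)=\cos(\pi kr+j\pi/2).
$$

Let $L\omega_k=k^2\omega_k$. For $p,q\in V$, integration by parts gives

$$
\pi(Pp)_k=-\sum_{j\ge0}\frac{\tau_{j+1}(k)D_j(p)}{k^{j+1}},\qquad |k|>\deg p,\tag{A.2}
$$

$$
\pi\{\langle Pp,Lq\rangle-\langle PLp,q\rangle\}=D_1(p)D_0(q)-D_0(p)D_1(q).\tag{A.3}
$$

**Lemma A.2.** *A matching of rich systems satisfies $D_0U=D_0$ and $D_1U=\kappa D_1$ for some $\kappa\ne0$.*

*Proof.* The functionals $D_0,D_1,D_2$ are linearly independent on $V$. Indeed, a relation among them gives $x_0c_k+x_1ks_k+x_2k^2c_k=0$ on $\Lambda$. Richness forces $x_2=0$ and then $x_1=0$, and $k=0$ gives $x_0=0$. The same holds on $V'$.

Write $D_j'=D_jU$. We show that $D_j'$ is a non-zero multiple of $D_j$ on $W$, first for $j=0$ with $W=V$, and then for $j=1$ with $W=\ker D_0=\ker D_0'$. Since $U1=1$, $D_0(1)=1$ and $D_1(1)=0$, this proves the lemma.

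*Step 1: a common functional.* Discard the empty blocks, which have the same indices in both systems. For $k\neq0$ put

$$
z_k=\big(-\tau_{j+1}(k)/k^{j+1},\ \tau_j(k)/k^{j+2}\big)\ne0.
$$

For fixed $p\in W$, (A.2) gives

$$
\pi(Pp)_k=z_k\cdot(D_jp,D_{j+1}p)+O(|z_k|/k^2).\tag{A.4}
$$

As $\min_{k\in B_\nu}|k|\to\infty$, it follows that

$$
\frac{\pi^2\|E_\nu Pp\|^2}{\sum_{k\in B_\nu}|z_k|^2}=Q_\nu(D_jp,D_{j+1}p)+o(1),
$$

where $Q_\nu$ is a non-negative quadratic form on $\mathbb R^2$ of trace one. Along a subsequence, $Q_\nu\to Q$ and $Q_\nu'\to Q'$.

By independence, the forms $Q(D_jp,D_{j+1}p)$ and $Q'(D_j'p,D_{j+1}'p)$ are non-zero on $W$, so both are positive at some $p$. Since $\|E_\nu Pp\|=\|E_\nu'PUp\|$, the ratio of the two denominators has a finite positive limit along the subsequence. The two forms are therefore proportional.

Choose a non-zero functional on $W$ that vanishes on their common null space. It can be written in two ways:

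$$
b_0D_j+b_1D_{j+1}=b_0'D_j'+b_1'D_{j+1}'.\tag{A.5}
$$

This identity holds on all of $V$, because for $j=1$ we have $V=W\oplus\mathbb R1$ and both sides vanish at $1$.

*Step 2: comparison of growth.* For $p\in W$, let $\Phi_N(p)$ be the value of (A.5) at $\pi\sum_{\nu=1}^NE_\nu Pp$. By (A.4),

$$
\Phi_N(p)=-b_1D_j(p)\Sigma_N+\{b_1D_{j+1}(p)-b_0D_j(p)\}\Gamma_N+O(1).\tag{A.6}
$$

Here $\Sigma_N=\sum\tau_{j+1}(k)^2$ and $\Gamma_N=\sum\tau_j(k)\tau_{j+1}(k)/k$, with sums over $B_1\cup\dots\cup B_N$. Richness gives $\Sigma_N\to\infty$, and the Cauchy–Schwarz inequality gives $\Gamma_N=O(\Sigma_N^{1/2})$. The same $\Phi_N(p)$ also satisfies the primed version of (A.6). There are three cases.

- If $b_1=b_1'=0$, then (A.5) is the required proportionality.
- If $b_1b_1'\ne0$, then $\Phi_N/\Sigma_N\to-b_1D_j$ and $\Phi_N/\Sigma_N'\to-b_1'D_j'$ on $W$. Evaluating at a point where both limits are non-zero shows that $\Sigma_N/\Sigma_N'$ has a finite non-zero limit. Proportionality follows.
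- If exactly one is non-zero, say $b_1$, choose $p\in W$ with $D_j(p)=1$ at which (A.5) vanishes. Then $b_0'D_j'(p)=0$, so the primed formula makes $\Phi_N(p)$ bounded, while (A.6) makes it unbounded. This case cannot occur. $\square$

**Lemma A.3.** *(i) In a rich system, no proper subspace of $V$ contains $1$ and is invariant under all $E_\nu$ and $E_\nu P$. (ii) Every matching of rich systems is the identity. In particular, $B_\nu=B_\nu'$ for all $\nu$.*

*Proof.* (i) Let $V_0$ be the smallest such subspace, and let $V_1$ be its orthogonal complement in $V$. Working in each finite-dimensional space $E_\nu V$ shows that $V=V_0\oplus V_1$. Since the adjoint of $E_\nu PE_{\nu'}$ is $E_{\nu'}PE_\nu$, the space $V_1$ is also invariant. Hence the map equal to $+1$ on $V_0$ and $-1$ on $V_1$ matches the system with itself.

By Lemma A.2, $D_0=0$ on $V_1$. Also, $D_1(E_\nu P1)=-\pi^{-1}\sum_{k\in B_\nu}s_k^2$ is non-zero for some $\nu$. Thus $\kappa=1$, and $D_1=0$ on $V_1$.

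Now (A.3) shows that $L$ commutes with each $E_\nu P$ on $V_1$. So $LV_1$ is invariant and orthogonal to $1$, which implies $LV_1\subset V_1$. If $V_1\ne0$, some $E_\nu V_1$ then contains an eigenvector $\cos_k$ of $L$ with $k\ge1$. This gives $c_k=s_k=0$, which is impossible.

(ii) The symmetric operator $T=U^{-1}LU-\kappa L$ commutes with each $E_\nu$. By Lemma A.2 and (A.3), it also commutes with each $E_\nu P$. Since $T1=0$, part (i) gives $T=0$. Thus, for $k\ge1$ in $\Lambda$, we have $U\cos_k=\pm\cos_{k'}$ with $k'\geq1$ and $k'^2=\kappa k^2$. Lemma A.2 yields

$$
\pm c_{k'}=c_k,\qquad\pm k's_{k'}=\kappa ks_k,
$$

with the same sign throughout. The first equation implies $s_{k'}^2=s_k^2$. Squaring the second for some $k$ with $s_k\neq0$ gives $\kappa=\kappa^2$, so $\kappa=1$. Hence $k'=k$ for all $k$, and the sign is positive because $(c_k,s_k)\ne0$. $\square$

**Proof of Theorem 1.** Relabel the regimes by Lemma 1, centre the $i$th arc at zero in both models, and take $U$ from Lemma A.1. Enumerate the sets $\{\lambda,\bar\lambda\}$ of non-zero values taken by $\hat\mu$ or $\hat\mu'$, beginning with $\{1\}$. Their preimages under $\hat\mu$ and $\hat\mu'$ are block systems $(B_\nu)$ and $(B_\nu')$, and $UE_\nu=E_\nu'U$.

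**1. Condition (a).** The number $\zeta=e^{\pi\mathrm ir}$ is transcendental, and $2\pi\mathrm i f(k)=(\zeta^k-\zeta^{-k})/k$. For $\nu\geq1$, the equality $\|E_\nu P1\|^2=\|E_\nu'P1\|^2$ reads

$$
\sum_{k\in B_\nu}\frac{(\zeta^k-\zeta^{-k})^2}{k^2}=\sum_{k\in B_\nu'}\frac{(\zeta^k-\zeta^{-k})^2}{k^2}.
$$

This must be an identity of Laurent polynomials, so $B_\nu=B_\nu'$. Thus each $\hat\mu'(k)$ equals $\hat\mu(k)$ or its conjugate. It remains to show that the choice does not depend on $k$.

Let $\eta_k=\operatorname{sgn}\operatorname{Im}\hat\mu(k)$, and let $B$ be a finite union of blocks. The vector $v=\sum_{k\in B}\eta_kf(k)\omega_k$ is a signed sum of vectors $\Pi_\lambda P1$. Hence $Uv=v'$ and $\langle Pv,v\rangle=\langle Pv',v'\rangle$. With $B^\pm=\{k\in B:k>0,\ \eta_k'=\pm\eta_k\ne0\}$, this equality becomes

$$
\sum_{j\in B^+}\sum_{k\in B^-}\eta_j\eta_kf(j)f(k)\{f(j-k)-f(j+k)\}=0.
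$$

After multiplication by $(2\pi\mathrm i)^3$, the left side is a Laurent polynomial in $\zeta$ with rational coefficients. If both sets were non-empty, the exponent $2(\max B^++\max B^-)$ would occur in exactly one term, contradicting transcendence. As $B$ is arbitrary, $\mu'\in\{\mu,\mu^-\}$.

**2. Condition (b): the frequencies.** The quantity $|s_{j-k}|$ is at most $|s_j|+|s_k|$ and at most $|c_j|+|c_k|$. Therefore

$$
\sum_{j\ne k\in\Lambda}f(j-k)^2\le C\min\Big(\sum_{k\in\Lambda}s_k^2,\ \sum_{k\in\Lambda}c_k^2\Big).
$$

So a system is rich whenever the compression of $P-r$ to the closure of $V$ is not Hilbert–Schmidt. This applies to $(B_\nu)$, because

$$
2\langle P\cos_k,\cos_{k+d}\rangle=f(d)+f(2k+d)\to f(d)\ne0.
$$

By Lemma A.3(i), $V\subset H$, and $U$ maps $V$ isometrically into $V'$ while preserving $\langle Pp,q\rangle$. Hence the compression to $V'$ is not Hilbert–Schmidt either, and $(B_\nu')$ is rich. Lemma A.3(i) now gives $UV=V'$, and Lemma A.3(ii) gives

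$$
B_\nu=B_\nu',\qquad U\cos_k=\cos_k\quad(k\in\Lambda).\tag{A.7}
$$

**3. Condition (b): the orientation.** Let $Z$ be the set of positive $k\in\Lambda$ with $\sin_k\in H$ and $U\sin_k=\pm\sin_k$. We claim that the sign is constant on $Z$. Put $v_l=(s_l,lc_l)$, which is non-zero for $l\geq1$. For distinct positive $j,l$,

$$
\langle P\sin_j,\sin_l\rangle=\frac{f(j-l)-f(j+l)}2=\frac{\det(v_l,v_j)}{\pi(l^2-j^2)}.\tag{A.8}
$$

Suppose that $j,k\in Z$ have opposite signs. Since $U$ is an isometry that commutes with $P$ and $E_\nu$, we have $\langle P\sin_j,\sin_k\rangle=0$ and $\langle E_\nu P\sin_j,E_\nu P\sin_k\rangle=0$ for all $\nu$. The first equality makes $v_k$ a non-zero multiple of $v_j$. For large $\nu$, the second then gives

$$
\sum_{0<l\in B_\nu}\frac{\det(v_l,v_j)^2}{(l^2-j^2)(l^2-k^2)}=0.
$$

The denominators are positive, so $v_l$ is parallel to $v_j$ for all large $l\in\Lambda$. For these $l$, either $s_l=0$ throughout or $c_l=O(1/l)$. Both contradict richness, which proves the claim. After reflecting the second model if necessary, the sign is positive.

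If $k>0$ and $\lambda=\hat\mu(k)$ is not real, then $\omega_k=2\Pi_\lambda\cos_k\in H$. By (A.7), $U\omega_k$ equals $\omega_k$ if $\hat\mu'(k)=\lambda$, and $\omega_{-k}$ if $\hat\mu'(k)=\bar\lambda$. Thus $k\in Z$, and the first alternative holds. The real coefficients agree by (A.7), so $\mu'=\mu$.

**4. The positions of the arcs.** For $m=2$ the centred partition is invariant under reflection, so nothing remains to prove.

Suppose that (b) holds with $d=1$. It then holds for every arc. Let another arc have centres $x$ and $x'$ in the two models. Applying (A.7) to that arc gives

$$
U\{\cos(2\pi kx)\cos_k+\sin(2\pi kx)\sin_k\}=\cos(2\pi kx')\cos_k+\sin(2\pi kx')\sin_k
$$

for positive $k\in\Lambda$. Taking the inner product with $U\cos_k=\cos_k$ shows that $\cos2\pi kx=\cos2\pi kx'$. The two sines therefore agree up to sign. If they are non-zero, then $k\in Z$, and they are equal. Hence $k(x-x')\in\mathbb Z$ for all positive $k\in\Lambda$. Two consecutive values of $k$ give $x=x'$ in $\mathbb T$. $\square$

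**Proof of Corollary 1.** We verify (b) with $d=1$. An infinitely divisible characteristic function has no real zeros, which settles the first case.

Suppose that $\epsilon_t$ lies in an interval of length $w$ with centre $x$. The entire function $\chi(z)=Ee^{2\pi\mathrm iz(\epsilon_t-x)}$ satisfies $\chi(0)=1$ and $|\chi(z)|\le e^{\pi w|\operatorname{Im}z|}$. If $N(t)$ counts its zeros in $|z|\le t$, Jensen's formula gives $\int_0^RN(t)t^{-1}dt\le2wR$. If (b) failed for $d=1$, we would have $N(t)\ge t-O(1)$, and hence $w\ge1/2$. $\square$

**Proof of Theorem 2 and Remark 1.** By Theorem 1(a), $e^{2\pi\mathrm ir}$ is algebraic for every exceptional $r$, so the exceptional set is countable. For algebraic irrational $r$, the Gelfond–Schneider theorem makes $e^{\pi\mathrm ir}=(-1)^r$ transcendental, so $r$ is not exceptional.

If $r$ is rational with denominator $q$, then $f(q)=0$. Every density $1+b\cos2\pi qx$ with $|b|<1$ gives $KP1=r$. Hence $\{S_t\}$ is the same i.i.d. sequence for all $b$.

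Now assume (1). Let $K_\pm$ correspond to the two stated densities, and let $\Pi$ project onto the frequencies $0,\pm1,\pm k$. Since $K_\pm=\Pi K_\pm\Pi$, we may replace $P$ by $\Pi P\Pi$ in (A.1). By (1) and (A.8), $\langle P\sin_1,\sin_k\rangle=0$, so $\sin_k$ is an eigenvector of $\Pi P\Pi$. The orthogonal map that reverses $\sin_k$ and fixes its orthogonal complement therefore commutes with $\Pi P\Pi$. It also fixes $1$ and conjugates $K_+$ to $K_-$. All the probabilities (A.1) thus agree, although the two densities are neither equal nor reflections of each other.

To prove density, note that $\cos\pi r\sin k\pi r-k\sin\pi r\cos k\pi r$ alternates in sign at $r=j/k$ for $1\le j<k$. Its zeros, taken over all $k$, are dense in $(0,1)$, and those other than $1/2$ solve (1). This equation is known from Gutkin's work on billiards. Cyr (2012, Theorem 1) proved that for $k\geq2$ it has no rational solution in $(0,1)\setminus\{1/2\}$.

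For Remark 1, let $\Pi$ project onto the frequencies $0,\pm j,\pm k$, and put $v=2f(j)\cos_j+2f(k)\cos_k$. Since $f$ vanishes at the non-zero even integers,

$$
\Pi P1=\tfrac12+v,\qquad\Pi Pv=\|v\|^2+\tfrac12v,\qquad Kv=\tfrac14v.
$$

So (A.1) depends only on $\|v\|^2=2\pi^{-2}(j^{-2}+k^{-2})$. $\square$

The lower bounds rest on the following lemma.

**Lemma A.4.** *Let $0<\delta'\le\delta\le\ell$, $M=\lfloor\ell/\delta\rfloor$ and $R\ge1$, and let $J\ge1$ be an integer. Suppose that $\mu$ has density $(1-p)q+g_0$, where:*

- *$g_0\ge0$ is supported in $[0,\delta]$ and has integral $p$;*
- *$q$ is a $C^J$ density on $\mathbb T$ with $\|q^{(j)}\|_\infty\le QR^j$ for $0\le j\le J$.*

*Let $h$ be supported in $[0,\delta']$, with $|h|\le g_0$ and $\int x^jh(x)dx=0$ for $0\le j<J$. Adding $h$ to the density changes the law of $(S_t,X_t)_{1\le t\le n}$ in total variation by at most*

$$
2n(M+1)\big\{p^M+m(J+1)Q^2(eR\delta'/J)^J\big\}+C\max_i|\phi_i|^n,\tag{A.9}
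$$

*where $C$ depends only on the autoregressive parameters.*

*Proof.* First consider $S_{-n:n}$, and change the laws of its $2n$ increments one at a time. The change at time $t$ is the signed measure $\int h(x)\Pr(S_{-n:n}\in\cdot\mid\epsilon_t=x)dx$.

Every other increment is independently *smooth*, with density $q$, with probability $1-p$. Otherwise it is *small* and lies in $[0,\delta]$. Add smooth increments at times $-n$ and $n+1$, starting from a uniform $Y_{-n-1}$. This leaves the law of $S_{-n:n}$ unchanged. Condition on the types and on the values of the small increments. Let $a$ be the last smooth time before $t$, and $b+1$ the first after $t$.

If $b-a>M$, some $M+1$ consecutive times include $t$ and are otherwise all small. This has probability at most $(M+1)p^M$. Since $\|h\|_1\le1$, it accounts for the first term of (A.9).

If $b-a\le M$, put $d_u=\epsilon_{a+1}+\dots+\epsilon_u$, so that $0=d_a\le\dots\le d_b\le\ell$. Each possible value of $S_{a:b}$ corresponds to $Y_a$ lying in one of the intervals

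$$
[r_{i-1},r_i-d_b)\quad\text{or}\quad[r_i-d_u,r_i-d_{u-1}),\qquad a<u\le b.
$$

There are at most $m(M+1)$ such intervals $Z(x)$. Their endpoints are affine in $x$ with slope $0$ or $-1$. Given $Y_{a-1}=y$, the joint density of this pattern and $Y_{b+1}=y'$ is

$$
\Psi(x)=\int_{Z(x)}q(z-y)\,q(y'-z-d_b)\,dz.
$$

Rescale $Z(x)$ to $[0,1]$. The Jacobian is affine in $x$, and both it and its slope are bounded by one. The two arguments of $q$ are affine in $x$, with slopes whose absolute values sum to one. Leibniz's rule gives $|\Psi^{(J)}|\le(J+1)Q^2R^J$. Taylor's theorem and the vanishing moments then give

$$
\Big|\int h\Psi\Big|\le(J+1)Q^2\frac{(R\delta')^J}{J!}\le(J+1)Q^2(eR\delta'/J)^J,
$$

uniformly in $y$ and $y'$. Neither the law of the path before time $a$ nor its conditional law after time $b+1$ depends on $x$. Summing over patterns gives the second term of (A.9).

Finally, restart the autoregression from $X_{-n-1}=0$. The resulting observations are generated from $S_{-n:n}$ by a kernel that does not involve $\mu$. Given the regimes and the original $X_{-n-1}$, the restart shifts the mean of the normal variable $X_0$ by at most $\max_i|\phi_i|^{n+1}|X_{-n-1}|$. Its variance is unchanged and is at least $\min_i\sigma_i^2$. Since $E|X_t|$ is bounded uniformly in $\mu$, this gives the last term. $\square$

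To construct $h$, define $h_J(\cos\vartheta)=\operatorname{sgn}\sin((J+1)\vartheta)$ for $0<\vartheta<\pi$. The sine series of the right side contains only multiples of $J+1$, whereas $\cos^j\vartheta\sin\vartheta$ has frequencies at most $j+1$. So $h_J$ is orthogonal on $[-1,1]$ to all polynomials of degree less than $J$. It has $J+1$ intervals of constant sign. After an affine transfer to an interval of length $\lambda$, it therefore satisfies

$$
\sup_x\Big|\int_{-\infty}^xh_J\Big|\ge\frac{\lambda}{2(J+1)}.\tag{A.10}
$$

**Proof of Theorem 3.**

**1. Lower bound.** Let $J=\lceil C_0/\rho_n\rceil$ and $p=\delta=\delta'=1/J$. Take $g_0=\mathbb 1_{[0,\delta]}$, and let $h$ be $h_J$ transferred to $[0,\delta]$. Let $q$ be the convolution of the uniform density on $[0,w/2]$ with $J+1$ uniform densities on $[0,w/(2J+2)]$.

The derivative of a uniform density on an interval of length $\lambda$ is a measure of total mass $2/\lambda$ in absolute value. Hence Lemma A.4 applies with $Q=2/w$ and $R=4(J+1)/w$. Both $g=(1-p)q+g_0$ and $g+h$ belong to $\mathcal G$, since $2/w+2\le3/w$.

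As $J\log J\sim C_0\log n$, the bound (A.9) tends to zero for large $C_0$. By (A.10), the two distribution functions differ by at least $c\rho_n^2$. Le Cam's two-point inequality gives the lower bound.

**2. Upper bound.** Put $\chi_g(u)=\int e^{2\pi\mathrm iux}g(x)dx$. There is $\gamma\in(0,1)$ such that $|\chi_g(u)|\le\gamma$ for all $g\in\mathcal G$ and $|u|\ge1/2$. Indeed, $u\epsilon_t$ lies within $1/(20A)$ of any given point of $\mathbb T$ with probability at most $1/2$. Since $|\chi_g(u)-1|\le\pi|u|$, we can also choose $u_0\in(0,1/2)$ such that $|\chi_g|\ge\gamma^{1/2}$ on $[-u_0,u_0]$. Below, $\|\cdot\|$ is the $L^2$ norm on this interval.

Because $w<\ell$, the count $N_t=\lfloor Y_0+\epsilon_1+\dots+\epsilon_t\rfloor$ is the number of switches from regime $m$ to regime $1$ up to time $t$. It is therefore a function of the regime sequence. Averaging over the uniform $Y_0$ and applying Poisson summation to $(1-|x|)_+$ gives

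$$
\psi_t(u):=Ee^{2\pi\mathrm iuN_t}=\sum_{k\in\mathbb Z}\Big(\frac{\sin\pi(u+k)}{\pi(u+k)}\Big)^2\chi_g(u+k)^t.
$$

The weights sum to one. Take $t=\lceil\log n/(2\log(1/\gamma))\rceil$. Separating the term $k=0$ shows that, on $[-u_0,u_0]$ and for large $n$,

$$
|\psi_t|\ge cn^{-1/4},\qquad|\psi_{t+1}-\chi_g\psi_t|\le2n^{-1/2}.
$$

Estimate $\psi_t$ and $\psi_{t+1}$ by averages $\hat\psi_t$ and $\hat\psi_{t+1}$ over all windows of the corresponding length. The operator $K$ has norm at most $\gamma$ on mean-zero functions, so these averages have variance $O(t/n)$. Let $\hat g\in\mathcal G$ minimize $\|\hat\psi_{t+1}-\chi_{\hat g}\hat\psi_t\|$ to within $1/n$, and put $\Delta=\chi_{\hat g}-\chi_g$. Then

$$
\|\Delta\psi_t\|\le2\|\hat\psi_{t+1}-\chi_g\hat\psi_t\|+2\|\hat\psi_t-\psi_t\|+1/n.
$$

Consequently $E\|\Delta\|\le Cn^{1/4}(\log n/n)^{1/2}\le Cn^{-1/5}$.

Let $T$ be the Taylor polynomial of $\Delta$ at zero of degree $J-1$. For real $u$, we have $|\Delta(u)-T(u)|\le2(\pi|u|)^J/J!$. Expanding $T$ in Legendre polynomials gives $\sup_{|u|\le R}|T(u)|\le(C_1R)^J\|T\|$ for $R\ge1$. Therefore

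$$
\sup_{|u|\le R}|\Delta(u)|\le(C_1R)^J\|\Delta\|+(C_2R/J)^J.
$$

Take $J=\lfloor c_0/\rho_n\rfloor$ with $c_0$ small, and $R=J/(2C_2)$. The right side then has expectation at most $Cn^{-1/10}+2^{-J}$.

Esseen's smoothing inequality (Feller, 1971, XVI.3) gives

$$
\|\widehat G-G\|_\infty\le C\int_{-R}^R\Big|\frac{\Delta(u)}u\Big|du+\frac{CA}R.
$$

Use $|\Delta(u)|\le2\pi|u|$ on $|u|\le1/R$ and the preceding bound elsewhere. The expected error is $O(1/R)=O(\rho_n)$, uniformly over $\mathcal G$. $\square$

**Proof of Theorem 4.** Let $\tau=1/\log n$ and $J=\lceil3\log n\rceil$. Let $F$ be the distribution function of $\tau$ plus the sum of $J+1$ independent uniform variables on $[0,\tau/(J+1)]$. Then $F$ is $C^J$, vanishes on $[0,\tau]$ and equals one beyond $2\tau$. Also, $|F^{(j)}|\le\{2(J+1)/\tau\}^j$ for $j\le J$.

Put $g_0=g(1-F)$, $\delta=2\tau$ and $p=\int g_0\le C\tau^\alpha$. Let $q$ be the density $gF/(1-p)$ wrapped onto $\mathbb T$. For $x\ge\tau$, Cauchy's estimate on the disc of radius $\tau/2$ about $x$ gives $|g^{(j)}(x)|\le Cj!(2/\tau)^jg(x)$. Moreover, $\sum_{l\ge0}g(x+l)\le C/\tau$. By Leibniz's rule, $q$ satisfies the conditions of Lemma A.4 with $Q=C/\tau$ and $R=8J/\tau$.

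Set $\delta'=\tau/(8e^2)$, so that $eR\delta'/J=1/e$. Transfer $h_J$ to $[\delta'/4,\delta'/2]$ and multiply it by $\frac12\min_{[\delta'/8,\delta']}g$, which is at least $c\tau^{\alpha-1}$. Let $h$ be the convolution of the result with a sufficiently narrow, compactly supported smooth density. This convolution preserves the vanishing moments, the uniform bound and at least half of the bound (A.10).

Put $g_n=g+h$. Then $\|G_n-G\|_\infty\ge c\tau^\alpha/J$, which is (b).

In (A.9) we have $M\asymp\log n$, so $p^M$ is smaller than every power of $1/n$. The remaining terms are $O(n^{-2}\log^4n)$, which gives (c).

Finally, the gamma Fourier coefficients $(1-2\pi\mathrm ik/\beta)^{-\alpha}$ have modulus of order $|k|^{-\alpha}$, while those of the smooth function $h$ decay faster than every power. For each $n$, all but finitely many coefficients of $g_n$ are therefore non-zero. Theorem 1 gives (a). $\square$
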